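# Hierarchical Clustering at Every Scale in Gradual Block Models of Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen-Addad, Kanade and Mallmann-Trenn [1] asked whether Dasgupta's cost becomes easier to optimize in the hierarchical stochastic block model (HSBM), and when the hidden ultrametric can be identified. Their algorithms need polynomially large degree. We study both questions at bounded expected degree, for hierarchies of any shape and depth that are *gradual*: no narrow band of edge probabilities contributes more than a small constant to an expected degree.

We give a polynomial-time algorithm that outputs one tree which, for every size $s$ above a constant, cuts at most $\varepsilon n$ more edges than the best partition into parts of size at most $s$. This holds even after an adversary deletes edges, and the comparison is with the true optimum of the remaining graph. Without the adversary, and under a separation condition, we also recover the ultrametric on all but $o(n)$ vertices, down to a resolution that depends on the vertex.

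In Kleinberg's hierarchical small-world model with any constant mean degree above 1, this yields a $(1+\varepsilon)$-approximation of Dasgupta's cost with the logarithmic cost function. It also recovers the cores of the clusters at every level above the percolation threshold, and we show that no estimator can reliably place asymptotically more vertices.

## 1 Introduction

A hierarchical clustering describes a dataset at all granularities at once. Dasgupta [2] turned the search for one into an optimization problem: each edge of a similarity graph pays a function of the size of the smallest cluster that contains it. In the worst case, the linear version has no constant-factor approximation under the Small-Set Expansion hypothesis [3]. This motivates the study of inputs that really contain a hierarchy.

In the HSBM [1, 4], the vertices are points of a hidden ultrametric, and closer points are more likely to be adjacent. Cohen-Addad, Kanade and Mallmann-Trenn [1] posed the two questions above and concentrated on the first. They obtained a $(1+\varepsilon)$-approximation for a constant number of separated bottom clusters when all edge probabilities are $\omega(\sqrt{\log n/n})$. Against an adversary who deletes edges, they came within a constant factor of the expected cost of the hidden tree when all probabilities are $\Omega(n^{-2/3}\log n)$.

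Many networks have small degree and many levels. With bounded degree and $\log n$ levels, a typical vertex has no edge at a given level. Moreover, a top-down method that loses a small constant fraction of the edges at each level soon has none left. We show that these obstacles can be overcome, and that having many levels in fact helps.

**Gradual Random and Semi-Random Hierarchies.** We allow any ultrametric, provided the expected degree of each vertex is bounded and spread over many scales (Definition 2.1). The main example is the undirected, independent-edge form of Kleinberg's hierarchical small-world model [7], in which an edge's probability is inversely proportional to the size of the smallest cluster containing it. As in [1], a semi-random input is any subgraph of the random graph.

**Algorithmic Results.** We prove three results.

1. *One tree is nearly optimal at every scale* (Theorem 2.3). On a semi-random gradual input, our tree is within $\varepsilon n$ edges of the best partition into parts of size at most $s$, simultaneously for all $s\ge s_0(d,\varepsilon)$, where $d$ bounds the expected degrees. We also give a formula for this optimum, to the same accuracy.

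2. *The ultrametric can be recovered* (Theorem 2.7). On a random gradual input whose probabilities are separated, we assign each vertex a resolution. Outside one set of $o(n)$ vertices, we recover every pairwise probability within a factor $1+o(1)$, truncated at the resolutions of the two vertices. For every threshold, almost all of the dense core of the clusters at that threshold is resolved.

3. *In Kleinberg's model the recovery is optimal* (Theorem 3.1). With mean degree $d>1$, the clusters of size $n^\theta$ can be reliably recovered on a positive fraction of the vertices if and only if $\theta d>1$. We determine the best fraction and attain it within $\varepsilon$ in polynomial time. We also find the asymptotic optimum of the logarithmic cost and approximate it within $1+\varepsilon$.

For example, take $d=2$ and $\theta=0.6$. There are $n^{0.4}$ clusters, and they contain 60% of the edges. The flat block model with these parameters is below the Kesten–Stigum bound, where low-degree polynomials achieve no correlation with the clusters [8, Thm. 1.4]. Our algorithm reaches them by descending through the intermediate levels.

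Each step of the descent scores an edge by the correlation, in an SDP solution, between the ends of two long walks that leave it in opposite directions. A step loses only $n/(\log n)^{\omega(1)}$ useful edges, so it can be repeated at every scale.

**Related Work.** The semi-random algorithm of [1] was made almost linear-time, at the same density, in [5]. It builds on the graph partitioning framework of Makarychev, Makarychev and Vijayaraghavan [6], which needs growing degree and compares with the expected planted cost. These results concern a different regime and are not subsumed by ours. Viewing a tree as one partition per size follows [3].

Recovery of hierarchies in block models is studied in [9], and recovery of small-world metrics at polylogarithmic degree in [10]. Peel and Schaub [11] argued, with heuristics and experiments, that coarse levels can help in detecting fine ones. For flat models with many clusters, Kanade, Mossel and Schramm [12] reach the percolation threshold when a few labels are revealed.

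Several of our tools have precedents. The spreading constraint and the union bound after dimension reduction come from [6]. Walk statistics, also inside SDPs, are standard for a fixed number of communities [13, 14, 15]. Our recovery algorithm follows the seed-then-link plan of [1], uses Grothendieck's inequality as in [16], and rounds with pivots as in [17].

**Preliminaries.** All graphs have vertex set $V$ with $|V|=n$, and we identify a graph with its edge set. We write $e_J(S)$ for the number of edges of $J$ inside $S$. The *cycle rank* $\operatorname{rk}(J)$ is the number of edges of $J$ outside a spanning forest. Adding an edge increases it by 0 or 1. Logarithms are natural, and w.h.p. means with probability $1-o(1)$. Put
$$R=\lceil(\log\log n)^{3/2}\rceil,\qquad w=e^{(\log\log n)^2}.$$
Thus $\log n=e^{o(R)}$, $e^{R}=w^{o(1)}$ and $w=n^{o(1)}$. A quantity is *negligible* if it is at most $ne^{-\Omega(R)}$, where the constant may depend on the fixed parameters.

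**Objective Function.** Let $H$ be the input graph and $T$ a rooted binary tree with leaf set $V$. Let $|T_{xy}|$ be the number of leaves below the lowest common ancestor of $x$ and $y$. For a non-decreasing $f\ge0$, Dasgupta [2] defines
$$\operatorname{cost}_f(T)=\sum_{xy\in H}f(|T_{xy}|).$$
We denote its minimum by $\mathrm{OPT}_f$. Let $\operatorname{cut}_T(s)$ be the number of edges with $|T_{xy}|>s$. Then
$$\operatorname{cost}_f(T)=f(1)|H|+\sum_{s=1}^{n-1}\big(f(s+1)-f(s)\big)\operatorname{cut}_T(s).\tag{1}$$
Let $\mathrm{OPT}(s)$ be the least number of edges of $H$ cut by a partition into parts of size at most $s$. Every tree has $\operatorname{cut}_T(s)\ge\mathrm{OPT}(s)$.

## 2 A Gradual Hierarchical Stochastic Block Model

**Definition 2.1 (Gradual HSBM).** *An HSBM is given by symmetric probabilities $p_{xy}$ such that $p_{xz}\ge\min\{p_{xy},p_{yz}\}$ for distinct $x,y,z$. The graph $G$ contains each pair $xy$ independently with probability $p_{xy}$. The model is $(d,\eta)$-gradual if, for every vertex $x$ and every $\tau>0$,*
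$$\sum_y p_{xy}\le d\qquad\text{and}\qquad\sum_{y:\ \tau\le p_{xy}\le\tau w}p_{xy}\le\eta .$$

We call an interval $[\tau,\tau w]$ a *band*. For an example, take any binary tree $T^*$ and $p_{xy}=d/(|T^*_{xy}|\log n)$. A band contributes at most $d(1+\log w)/\log n=o(1)$ to an expected degree. So this model is $(d,\eta)$-gradual for every fixed $\eta>0$ and large $n$.

The *$\tau$-clusters* are the classes of the equivalence relation "$x=y$ or $p_{xy}\ge\tau$". For $\tau\le1\le d$ they have at most $2d/\tau$ vertices. For a graph $J$, write
$$J_\tau=\{e\in J:p_e\ge\tau\},\qquad J^\circ_\tau=\{e\in J:\tau\le p_e<1/w\}.$$

**Algorithm SIEVE.** Fix $d\ge1$ and $0<\varepsilon<1$. Let $\Delta=\Delta(d,\varepsilon)$ be the constant of Lemma A.1, and set
$$k=\lceil2/\varepsilon\rceil,\qquad\beta=\frac1{40k},\qquad\rho=2^{-3\beta R},\qquad\eta=\min\Big\{\varepsilon,\ \tfrac12(32d)^{-2/\beta}\Big\}.$$

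Call a graph *branching* if it has no vertex of degree 1 and no non-backtracking walk through $k$ consecutive vertices of degree 2. Every graph $F$ has a largest branching subgraph $K(F)$, obtained by repeatedly deleting the edges at offending vertices.

Let $K=K(F)$ and $e=xy\in K$. A path $x=x_0,x_1,\dots,x_R$ in $K-e$ has *weight* $\prod_{j<R}(\deg_K x_j-1)^{-1}$. This is the probability that a non-backtracking random walk entering $x$ along $e$ follows the path. Let $\mu_{e,x}(z)$ be the largest weight of such a path ending at $z$, or 0 if there is none. For large $n$,
$$\sum_z\mu_{e,x}(z)\le1,\qquad\mu_{e,x}(z)\le2^{-\lfloor R/k\rfloor}\le\rho^{10}.\tag{2}$$

A matrix $X\in[0,1]^{V\times V}$ is *$\tau$-feasible* if it is positive semidefinite, has unit diagonal, and has row sums at most $2d/\tau$. The *score* of $e=xy$ is
$$\operatorname{sc}_X(e)=\sum_{x',y'}\mu_{e,x}(x')\,\mu_{e,y}(y')\,X_{x'y'}.$$
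The procedure $\mathrm{Step}(F,\tau)$ finds a $\tau$-feasible $X$ that maximizes
$$\sum_{e\in K(F)}\min\{\operatorname{sc}_X(e),2\rho\}\tag{3}$$
up to additive error 1, and returns the edges of score at least $\rho$. For bounded-degree $F$ this semidefinite program can be built and solved in polynomial time.

The algorithm has two phases.

1) Delete from $H$ all edges at vertices of degree above $\Delta$, obtaining $F_{-1}$. Let $\tau_i=n^{-2}w^{i/2}$, and let $m=O(\log n)$ be the last index with $\tau_m<1/w$. For $i=0,\dots,m$, set $F_i=\mathrm{Step}(F_{i-1},\tau_i)$.

2) Cut the graphs $F_i$ into small components, extend them by a common spanning forest, and output the resulting hierarchy.

The second phase is specified in the proof of Theorem 2.3. It uses the following result.

**Theorem 2.2 (Even, Naor, Rao and Schieber [18]).** *Suppose that deleting $c$ edges from a graph leaves components of size at most $\sigma$. Given the graph and $\sigma$, one can find in polynomial time $O(c\log n)$ edges whose deletion leaves components of size at most $2\sigma$.*

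We can now state the main theorem.

**Theorem 2.3.** *For all $d\ge1$ and $\varepsilon>0$ there are constants $\eta>0$ and $s_0$, and a deterministic polynomial-time algorithm, with the following property. Let $G$ be drawn from a $(d,\eta)$-gradual HSBM. Then w.h.p., for every $H\subseteq G$, the algorithm on input $H$ outputs a tree $T$ such that, for all $s_0\le s\le n$,*
$$\operatorname{cut}_T(s)\le\mathrm{OPT}(s)+\varepsilon n\qquad\text{and}\qquad\big|\mathrm{OPT}(s)-\operatorname{rk}(H)+\operatorname{rk}(H_{1/s})\big|\le\varepsilon n .$$
*Consequently, for all non-decreasing $f\ge0$ simultaneously,*
$$\operatorname{cost}_f(T)\le\mathrm{OPT}_f+\varepsilon nf(n)+dnf(s_0).$$

The algorithm does not know the probabilities. The cost bound is most useful when $f$ weighs many scales comparably, as $f=\log$ does. For linear $f$, the optimum in a gradual model is itself $O(\eta n^2)$, so the bound gives no approximation ratio.

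The proof rests on three lemmas, proved in Appendix A. The first says that a step removes improbable edges. The second says that it keeps the branching part of the probable ones. The third bounds the optimum from below.

**Lemma 2.4.** *W.h.p., for every $0\le i\le m$, every $F\subseteq G$ and every $\tau_i$-feasible $X$, at most $\rho n$ edges $e\in K(F)$ have both $p_e<\tau_i/\sqrt w$ and $\operatorname{sc}_X(e)\ge\rho$.*

**Lemma 2.5.** *W.h.p., the following holds for every $0\le i\le m$. Let $F\subseteq G$ have maximum degree at most $\Delta$ and at most $\rho n$ edges with $p_e<\tau_i/w$. Then $\mathrm{Step}(F,\tau_i)$ contains all but negligibly many edges of $K(F^\circ_{\tau_i})$.*

**Lemma 2.6.** *W.h.p., for every $s\le n$, every $J\subseteq G$ whose components have at most $s$ vertices satisfies $\operatorname{rk}(J)\le\operatorname{rk}(J_{1/(sw)})+o(n)$.*

*Proof of Theorem 2.3.* We prove the bounds with $O(\varepsilon)$ in place of $\varepsilon$, which suffices. Assume the conclusions of the three lemmas and of Lemma A.1. In particular, every band holds at most $2\eta n$ edges.

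*Lower bound.* Let $J$ be the set of edges left uncut by a partition into parts of size at most $s$. A spanning forest of $J$ is no larger than one of $H$, so $|H|-|J|\ge\operatorname{rk}(H)-\operatorname{rk}(J)$. By Lemma 2.6,
$$\mathrm{OPT}(s)\ge\operatorname{rk}(H)-\operatorname{rk}(H_{1/s})-O(\varepsilon n).\tag{4}$$

*First phase.* Define
$$\Phi(J)=\max_{S\subseteq V}\big(e_J(S)-(1+2/k)|S|\big)\le\operatorname{rk}(J).$$
A maximizer induces a branching graph. Indeed, deleting a leaf, a cycle component, or a path of $k$ vertices of degree 2 would increase the objective.

W.h.p. $G$ has no edge with $p_e<\tau_0/w$. By Lemma 2.4, $F_i$ has at most $\rho n$ edges with $p_e<\tau_{i-1}=\tau_{i+1}/w$. So Lemma 2.5 applies at every step.

For $j\le i$, a maximizer of $\Phi((F_{j-1})^\circ_{\tau_i})$ induces a subgraph of $K((F_{j-1})^\circ_{\tau_j})$. Step $j$ removes negligibly many of its edges. Summing over $j\le i$ gives
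$$\Phi\big((F_i)^\circ_{\tau_i}\big)\ge\Phi\big((F_{-1})^\circ_{\tau_i}\big)-o(n).\tag{5}$$

Let $J=(F_{-1})^\circ_{\tau_i}$. By Lemma A.1(d), only $o(n)$ components of $J$ contain a cycle. Taking $S$ to be their union shows that $\Phi(J)\ge\operatorname{rk}(J)-\varepsilon n-o(n)$. Since $J$ differs from $H_{\tau_i}$ in $O(\varepsilon n)$ edges,
$$\operatorname{rk}(F_i)\ge\operatorname{rk}(H_{\tau_i})-O(\varepsilon n).\tag{6}$$

*Second phase.* All but $\rho n$ edges of $F_i$ lie inside $\tau_{i-1}$-clusters, which have size at most $\sigma_i=2d\sqrt w/\tau_i$. Apply Theorem 2.2 to each $F_i$ with this $\sigma_i$. Delete all the edges found, $o(n)$ in total, from all the graphs. This gives $F'_0\supseteq\dots\supseteq F'_m$, where $F'_i$ has components of size at most $2\sigma_i$. Put $F'_{m+1}=\emptyset$.

Greedily choose a spanning forest $Y$ of $F_{-1}$ that contains a spanning forest of every $F'_i$. Let $E_i=F'_i\cup Y$, so that $|E_i|=|Y|+\operatorname{rk}(F'_i)$.

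Contracting the components of $F'_i$ turns $E_i$ into a forest. Root this forest and process it from the leaves upward. Cut the edge above a node whenever its remaining subtree represents at least $M$ vertices. This cuts at most $n/M$ edges. If the contracted components have size at most $\sigma$, the resulting pieces have size at most $\sigma(1+\Delta M)$.

Use $M=\log^2n$ for $i\le m$ and $M=1/\varepsilon$ for $i=m+1$. Let $Z$ be the set of all edges cut, so $|Z|\le2\varepsilon n$. The components of $E_i\setminus Z$ have size at most $w/\tau_i$ for $i\le m$, and at most $s_0=\lceil1+\Delta/\varepsilon\rceil$ for $i=m+1$. These partitions are nested. Output any binary tree $T$ that has all their parts as clusters.

Given $s_0\le s\le n$, take the least $i\le m$ with $w/\tau_i\le s$. Then $1/s\le\tau_i<w^{3/2}/s$, and (6) gives
$$\operatorname{cut}_T(s)\le|H|-|Y|-\operatorname{rk}(F'_i)+|Z|\le\operatorname{rk}(H)-\operatorname{rk}(H_{1/s})+O(\varepsilon n).$$
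If there is no such $i$, then $s<w^{5/2}$ and $|H_{1/s}|=O(\eta n)$, so the same bound follows from $i=m+1$. Together with (4), this proves the first two claims. The cost bound follows from (1) and $|H|\le dn$. □

### 2.1 Recovering the Ultrametric in the Random Model

An adversary can erase all edges of a level, so for recovery we take $H=G$.

Let $\gamma=(\log n)^{-a}$ for a fixed $a>0$. Call an HSBM *$\gamma$-separated* if it satisfies two conditions:

- For each $x$, distinct values among the $p_{xy}$ differ by a factor of at least $1+\gamma$.
- For each $\tau\ge\gamma/n$, every $\tau$-cluster has at least $\gamma/\tau$ vertices.

The second condition implies that all $p_{xy}\ge\gamma/n$.

At bounded degree, some vertices cannot be placed at all, and others only coarsely. The algorithm therefore reports a resolution $\pi(x)$ for each vertex. The *$\varepsilon$-dense core* of a graph $J$ is the largest set $S$ maximizing $e_J(S)-(1+\varepsilon)|S|$.

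**Theorem 2.7.** *For all $d\ge1$ and $a,\varepsilon>0$ there are $\eta>0$ and a randomized polynomial-time algorithm with the following property. Given $G$ drawn from a $(d,\eta)$-gradual, $\gamma$-separated HSBM, it outputs numbers $\pi(x)$ and $\hat p_{xy}$ such that w.h.p.:*

1. *There is a set of $o(n)$ vertices such that all distinct $x,y$ outside it satisfy*
$$\hat p_{xy}\le\min\{p_{xy},\pi(x),\pi(y)\}\le(1+\gamma)\hat p_{xy}.$$
2. *For every $\tau$, all but $\varepsilon n$ vertices $x$ of the $\varepsilon$-dense core of $G_\tau$ have $\pi(x)\ge\tau$.*

The proof is in Appendix B.

## 3 Sharp Results for Kleinberg's Model

Let $n=2^L$ and $V=\{0,1\}^L$. The *height* $h(x,y)$ of a pair is the highest position in which the two strings differ. Join a pair of height $h$ with probability $d/(L2^{h-1})$, so that every vertex has $d/L$ expected edges of each height. The observer sees the graph with its vertex names uniformly permuted. The *level-$h$ clusters* are the subtrees with $2^h$ leaves.

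For large $n$, this model is $(d,\eta)$-gradual for every fixed $\eta>0$, and it is $(\log n)^{-2}$-separated.

Let $\varphi=\varphi(t)$ be the survival probability of a Poisson$(t)$ branching process, and put
$$r(t)=t\varphi(1-\varphi/2)-\varphi,\qquad\kappa(t)=\varphi-t\varphi(1-\varphi).$$
These are the limiting cycle rank and 2-core size, per vertex, of $G(n,t/n)$. Both are positive exactly when $t>1$.

**Theorem 3.1.** *Fix $d>1$ and $\varepsilon>0$. In this model the following hold w.h.p.*

1. *We have*
$$\mathrm{OPT}_{\log}=\Big(\int_0^1\big(r(d)-r(\theta d)\big)\,d\theta+o(1)\Big)\,n\log n,$$
*and a polynomial-time algorithm finds a tree of logarithmic cost at most $(1+\varepsilon)\mathrm{OPT}_{\log}$.*

2. *A polynomial-time algorithm assigns a level $\ell(x)$ to each vertex and computes $\max\{h(x,y),\ell(x),\ell(y)\}$ exactly for all pairs outside one set of $o(n)$ vertices. For each fixed $\theta\in(0,1)$, at least $(\kappa(\theta d)-\varepsilon)n$ vertices have $\ell(x)\le\theta L$.*

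3. *Fix $\theta\in(0,1)$. Suppose an estimator, of any running time, outputs a partition of a set $U\subseteq V$ that w.h.p. agrees with the level-$\lfloor\theta L\rfloor$ clusters after $o(n)$ vertices are discarded. Then $|U|\le(\kappa(\theta d)+o(1))n$.*

The proof is in Appendix C.

**Conclusion.** In a gradual hierarchy, bounded degree is enough to optimize all scales at once, up to $\varepsilon n$ edges and despite adversarial deletions. In Kleinberg's model, reliable recovery has no gap between what is possible and what is efficient. Our results are asymptotic, and $\eta$ is exponentially small in $\mathrm{poly}(1/\varepsilon)$. We leave open the best dependence on $\varepsilon$, and a multiplicative guarantee for the linear cost in this regime.

## A Analysis of SIEVE

### A.1 Typical Properties of the Graph

**Lemma A.1.** *There is $\Delta=\Delta(d,\varepsilon)$ such that w.h.p.:*

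- *(a) $G$ has at most $dn$ edges, and at most $\varepsilon n$ of them touch a vertex of degree above $\Delta$.*
- *(b) Every band holds at most $2\eta n$ edges.*
- *(c) Every ball of radius $R$ has at most $b=(7d)^R\log^2n=e^{O(R)}$ vertices.*
- *(d) Negligibly many vertices lie within distance $R$ of a cycle that has length at most $2R+1$ and contains an edge with $p_e<1/w$.*

*Proof.* (a) The first claim is a Chernoff bound. The sum of the degrees exceeding $\Delta$ has mean at most $(d^2+d)n/\Delta$. Changing one edge changes it by $O(\Delta)$, so its variance is $O(n)$ by the Efron–Stein inequality.

(b) W.h.p. no edge has $p_e<n^{-3}$. Apply a Chernoff bound to the $O(\log n)$ relevant bands $[w^{-j-1},w^{-j}]$, each of which holds at most $\eta n/2$ edges in expectation. Two of these cover the edges of any band.

(c) By a Chernoff bound, w.h.p. every breadth-first layer from every vertex has size at most $6d\max\{u,\log^2n\}$, where $u$ is the size of the preceding layer.

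(d) The expected number of such cycles of length $j$ is at most $nd^{j-1}/w$. Use Markov's inequality and (c). □

### A.2 Improbable Edges Are Removed

*Proof of Lemma 2.4.* The idea is that a high score is visible on a very small sample of vertices, which makes a union bound affordable.

Fix $\tau=\tau_i$, and call a pair *far* if its probability is below $\tau/\sqrt w$. Independently of $G$, hold out each pair with probability $1/(4R)$. Let $G''$ consist of the held-out edges of $G$, and let $G'=G\setminus G''$. Let $W$ be the union of two independent vertex samples, each of rate $\rho^6$. Put $N=\lceil\rho^{-3}\rceil$.

For $\sigma:W\to\{\pm1\}^N$, let $\mathcal A(\sigma)$ be the set of far pairs $xy$ for which there are $x',y'\in W$ with
$$\operatorname{dist}_{G'}(x,x')\le R,\qquad\operatorname{dist}_{G'}(y,y')\le R,\qquad\langle\sigma(x'),\sigma(y')\rangle\ge\rho N/4 .$$
Let $\mathcal E$ be the event that $|W|\le4\rho^6n$ and some $\sigma$ satisfies
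$$\sum_{e\in\mathcal A(\sigma)}p_e\le\rho^3n\qquad\text{and}\qquad|G''\cap\mathcal A(\sigma)|\ge\rho^2n .$$
Condition on the held-out pairs, on $G'$ and on $W$. Each $\mathcal A(\sigma)$ is then fixed, and the edges of $G''$ are independent. A union bound over $\sigma$ gives
$$\Pr(\mathcal E)\le2^{8\rho^3n}(e\rho)^{\rho^2n}\le e^{-\sqrt n}.\tag{7}$$

Now fix a graph $G$ that satisfies Lemma A.1(c) but violates the lemma at $\tau$, and fix violating $F$ and $X$. We show that $\Pr(\mathcal E\mid G)=\Omega(1/R)$. Together with (7) and a union bound over $i$, this proves the lemma.

Write $X$ as a Gram matrix of unit vectors. Let $\sigma$ record their signs with respect to $N$ independent random hyperplanes. In each coordinate, the signs of $x'$ and $y'$ have correlation $\frac2\pi\arcsin X_{x'y'}$. By Hoeffding's inequality, the condition $\langle\sigma(x'),\sigma(y')\rangle\ge\rho N/4$ has probability $1-o(1)$ if $X_{x'y'}\ge\rho/2$, and at most $e^{-1/(128\rho)}$ if $X_{x'y'}\le\rho/8$.

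At most $16dn/(\tau\rho)$ entries of $X$ exceed $\rho/8$, and each accounts for at most $b^2$ far pairs. Therefore
$$\mathbb E\sum_{e\in\mathcal A(\sigma)}p_e\le\frac{16dnb^2}{\rho\sqrt w}+dnb^2e^{-1/(128\rho)}\le\rho^4n .$$
So this sum is at most $\rho^3n$, and $|W|\le4\rho^6n$, except with probability $o(1/R)$.

Consider a far edge $e=xy$ of score at least $\rho$. Call $y'$ a *partner* of $x'$ if $\mu_{e,y}(y')>0$ and $X_{x'y'}\ge\rho/2$. Partner pairs have $\mu_{e,x}\otimes\mu_{e,y}$-mass at least $\rho/2$. Hence the vertices $x'$ whose partners have mass at least $\rho/4$ themselves have mass at least $\rho/4$. By (2), the support of $\mu_{e,x}$ contains at least $\rho^{-9}/4$ such vertices, each with at least $\rho^{-9}/4$ partners.

With probability $1-o(1)$, the first sample contains such an $x'$, the second contains a partner $y'$, and the pair passes the sign test. Fix paths of length $R$ in $G-e$ from $x$ to $x'$ and from $y$ to $y'$. With probability at least $1/(8R)$, the edge $e$ is held out and no edge of these paths is. Thus $e\in G''\cap\mathcal A(\sigma)$ with probability at least $1/(10R)$.

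It follows that, with probability at least $1/(20R)$, this happens for at least a $1/(20R)$ fraction of the violating edges. There are more than $\rho n$ violating edges, and $\rho n/(20R)\ge\rho^2n$. Hence $\Pr(\mathcal E\mid G)=\Omega(1/R)$. □

### A.3 Branching Edges Are Kept

*Proof of Lemma 2.5.* Fix $\tau=\tau_i$. *Mark* a pair if its probability lies in $[\tau/w,\tau)$ or in $[1/w,1]$. Each vertex has at most $2\eta$ marked edges in expectation.

Call a vertex $x$ *bad* if it is one of those counted in Lemma A.1(d). Also call it bad if, for some $q$, it lies in a subtree of $G$ with $q$ edges of which at least $\frac\beta2\max\{q,R\}$ are marked. There are at most $4^q$ rooted shapes and $2^q$ patterns of marks. So the second possibility has probability at most
$$\sum_q(8d)^q(2\eta)^{\frac\beta2\max\{q,R\}}\le\sum_q4^{-\max\{q,R\}}\le(R+2)4^{-R}.$$
By Markov's inequality, w.h.p. negligibly many vertices are bad, for every $i$. This event does not depend on $F$.

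Let $K=K(F)$ and $K^-=K(F^\circ_\tau)\subseteq K$. Take $e=xy\in K^-$ with $x$ not bad. Run the non-backtracking random walk on $K$ for $R$ steps, entering $x$ along $e$.

**Claim A.2.** *The walk avoids all marked edges with probability at least $2^{-\beta R}$.*

To see this, consider the tree $\mathcal T$ of possible walks, each stopped after $R$ steps or on crossing a marked edge. Two such walks together with $e$ contain at most $2R+1$ edges, of which at most two are marked. A cycle in their union would therefore contain an unmarked edge, and unmarked edges have probability below $1/w$. As $x$ is not bad, there is no such cycle. So $\mathcal T$ is a subtree of $G-e$.

Call a node of $\mathcal T$ *alive* if it lies on an unmarked walk of length $R$ from the root, and *dead* otherwise. The root is alive, because the walk can stay in $K^-$.

Fix an unmarked walk $\omega$ of length $R$. Attach to it all dead children of its nodes, together with all their descendants. Let $j$ be the number of leaves added. Each of them is entered by a marked edge. Since $K$ is branching, at most $2kj$ edges were added. As $x$ is not bad, $j<\frac\beta2(R+2kj)$, and so $j\le\beta R$. In particular, the nodes of $\omega$ have at most $\beta R$ dead children in total.

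Compare the random walk with one that chooses uniformly among alive children. At a node with $u$ dead children, the ratio of their transition probabilities is at least $1/(1+u)\ge2^{-u}$. The ratio of their probabilities of following $\omega$ is thus at least $2^{-\beta R}$. Summing over $\omega$ proves the claim.

We must also avoid the at most $\rho n$ edges of $K$ whose probability is below $\tau/w$. The uniform distribution on directed edges is stationary for the non-backtracking walk. So the probability of meeting one of these edges, summed over all starting directed edges, is at most $2R\rho n$. It exceeds $2^{-\beta R-1}$ for at most $4R2^{-2\beta R}n$ starts, which is negligible.

Therefore, for all but negligibly many $e\in K^-$, each of the two walks from $e$ stays in $F^\circ_\tau$ with probability at least $2^{-\beta R-1}$. The walks that do so from one end of $e$ are paths with distinct endpoints, all in the $\tau$-cluster of $e$. Let $X^*$ be the indicator matrix of the $\tau$-clusters, which is $\tau$-feasible. These edges satisfy
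$$\operatorname{sc}_{X^*}(e)\ge2^{-2\beta R-2}.$$

Let $X$ be the computed solution, and suppose that $u$ of these edges have $\operatorname{sc}_X(e)<\rho$. Put $\lambda=8\cdot2^{-\beta R}$ and $X'=(1-\lambda)X+\lambda X^*$. Under $X'$, each of the $u$ edges has score at least $2\rho$. Every other term of (3) keeps at least a $1-\lambda$ fraction of its value. Hence the objective increases by at least $\rho u-2\rho\lambda|K|$. The increase is at most 1, so $u\le2\lambda\Delta n+1/\rho$, which is negligible. □

### A.4 Small Parts Contain Few Improbable Cycles

*Proof of Lemma 2.6.* Let $\tau=1/(sw)$. Extend a spanning forest of $J_\tau$ to a spanning forest $Y$ of $J$. Then $\operatorname{rk}(J)-\operatorname{rk}(J_\tau)$ counts the edges of $J\setminus Y$ with $p_e<\tau$. Each of them lies within a component of $Y$.

For a fixed forest $Y$ with components of size at most $s$, the candidate pairs have total probability at most $ns\tau=n/w$. Their presence is independent of the event $Y\subseteq G$. Also,
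$$\sum_Y\Pr(Y\subseteq G)\le\prod_e(1+p_e)\le e^{dn}.$$
So the probability that some $J$ has at least $j$ such edges is at most $e^{dn}\big(en/(wj)\big)^j$. For $j=\lceil n/\log\log n\rceil$ this is at most $e^{-n}$. Take a union bound over $s$. □

## B Recovery of the Ultrametric (Continuation of Section 2.1)

*Proof of Theorem 2.7.* Choose $\xi>0$ sufficiently small compared with $\varepsilon^2/d$. Put each edge of $G$ into $G''$ independently with probability $\xi$, and let $G'=G\setminus G''$. Run the first phase of SIEVE on $G'$, with accuracy $\xi$ in place of $\varepsilon$. Set
$$\Lambda=e^{(\log\log n)^{5/4}}.$$
This exceeds every fixed power of $\log n$, but is $e^{o(R)}$.

**Seeds.** Let $U_i$ be the union of the components of $F_i$ that have at least $\Lambda$ vertices. These sets decrease with $i$. By cutting spanning trees as in the second phase, partition $U_i$ into connected *seeds* of sizes between $\Lambda$ and $(\Delta+2)\Lambda$. By Lemma 2.4, all but negligibly many vertices of $U_i$ belong to seeds that lie inside one $\tau_{i-1}$-cluster. Define
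$$\pi(x)=\max\big(\{\gamma/n\}\cup\{\tau_{i-1}:0\le i\le m,\ x\in U_i\}\big).$$

**Proof of (2).** We may assume $\tau>\gamma/n$. Take the least $i\le m$ with $\tau_{i-1}\ge\tau$. If there is none, then $G_\tau$ has $O(\eta n)$ edges, and its dense core has at most that many vertices.

Otherwise, let $S$ be a maximizer for $\Phi((F_i)^\circ_{\tau_i})$, and put $g(A)=e_{G_\tau}(A)-(1+2/k)|A|$. The graph $(F_{-1})^\circ_{\tau_i}$ is obtained from $G_\tau$ by deleting $O(d\xi n)$ edges. So (5) gives $g(S)\ge\max g-O(d\xi n)$.

Let $D$ be the $\varepsilon$-dense core of $G_\tau$. By supermodularity and the optimality of $D$,
$$g(S\cup D)-g(S)\ge g(D)-g(S\cap D)\ge(\varepsilon-2/k)\,|D\setminus S|.$$
Thus $|D\setminus S|\le\varepsilon n/2$.

The set $S$ induces a branching subgraph of $(F_i)^\circ_{\tau_i}$. By Lemma A.1(d), all but negligibly many of its vertices lie in components with at least $2^{\lfloor R/k\rfloor}\ge\Lambda$ vertices. These belong to $U_i$, which proves (2).

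**Linking the seeds.** Choose $u$ uniformly in $(0,1)$, and consider the grid of thresholds $t=(\gamma/n)(1+\gamma)^{j+u}$ with $j\ge0$ and $t\le\tau_{m-1}$. There are polylogarithmically many. Call $x$ *lucky* if $|p_{xy}-t|\ge t\Lambda^{-1/8}$ for all $y$ and all grid points $t$. By separation, the $p_{xy}$ take only polylogarithmically many values for each $x$. So w.h.p. all but $o(n)$ vertices are lucky.

Fix a grid point $t$. The set $U=\{x:\pi(x)\ge t\}$ equals $U_i$ for the least $i$ with $\tau_{i-1}\ge t$, and we use the seeds of that index. Let $A$ be the adjacency matrix of $G''$. Maximize, up to additive error 1,
$$\sum_{x\ne y\in U}(A_{xy}-\xi t)X_{xy}$$
over positive semidefinite $X\in[0,1]^{U\times U}$ that equal 1 on the diagonal and within each seed. Let $X$ be the solution, and let $X^*$ be the indicator matrix of the $t$-clusters on $U$.

Given $G'$, the seeds are fixed and the edges of $G''$ are independent. Their probabilities are
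$$Q_{xy}=\frac{\xi p_{xy}}{1-(1-\xi)p_{xy}}\le p_{xy}\quad\text{for }xy\notin G',\qquad Q_{xy}=0\quad\text{for }xy\in G'.$$
There are at most $4^{n/\Lambda}$ pairs of sign vectors that are constant on seeds. By Bernstein's inequality, the bilinear form of $A-Q$ is $O(n/\sqrt\Lambda)$ on all of them, except with probability $e^{-n/\Lambda}$. By Grothendieck's inequality, $|\langle A-Q,X'\rangle|=O(n/\sqrt\Lambda)$ for every feasible $X'$.

Make $X^*$ feasible by turning each seed that meets several $t$-clusters into a class of its own. This affects negligibly many vertices. Each of them changes the conditional expectation of the objective by $O(1)$, since $t$-clusters have size at most $2d/t$ and $t\Lambda\le1$. The optimality of $X$ now gives
$$\sum_{x\ne y}(Q_{xy}-\xi t)(X^*_{xy}-X_{xy})\le O(n/\sqrt\Lambda).$$
Each summand is at least $\xi|p_{xy}-t|\,|X^*_{xy}-X_{xy}|$, with two exceptions:

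- If $p_{xy}<t$, it may be smaller by $2p_{xy}/w$. These errors total $O(n/w)$.
- If $p_{xy}\ge t$ and $xy\in G'$, it is only bounded below by $-t$. There are $O(n)$ such pairs, and they contribute at least $-O(n/w)$.

Call an entry *wrong* if $|X_{xy}-X^*_{xy}|\ge1/2$. It follows that the rows of lucky vertices contain $O(n\Lambda^{-3/8}/t+n)=O(n\Lambda^{-3/8}/t)$ wrong entries.

**Rounding and proof of (1).** Make each vertex of $U$ a pivot independently with probability $t\Lambda^{1/4}$. Assign $x$ to the first pivot $z$, in a fixed order, with $X_{xz}>1/2$. If there is none, put $x$ in a part of its own.

A lucky vertex is assigned to the first pivot of its own $t$-cluster unless one of two things happens.

- It has a wrong entry with some pivot. In expectation this affects $O(n\Lambda^{-1/8})$ vertices.
- Its cluster contains no pivot. There are at most $nt/\gamma$ clusters. One with $q$ vertices in $U$ contributes at most $qe^{-qt\Lambda^{1/4}}\le1/(t\Lambda^{1/4})$ vertices in expectation. The total is at most $n/(\gamma\Lambda^{1/4})$.

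Summed over the grid, both bounds are $o(n)$. Discard these vertices and the unlucky ones. Two remaining vertices share a part at threshold $t$ exactly when $t\le\min\{p_{xy},\pi(x),\pi(y)\}$. Let $\hat p_{xy}$ be the largest threshold at which $x$ and $y$ share a part, or $\gamma/n$ if there is none. This proves (1). □

## C Kleinberg's Model (Continuation of Section 3)

Let $G^\theta$ consist of the edges of height at most $(\theta+o(1))L$. Its edge probabilities tend to 0 uniformly, and all its expected degrees tend to $\theta d$. By the standard exploration coupling, $G^\theta$ converges locally in probability to the Poisson$(\theta d)$ Galton–Watson tree.

*Proof of Theorem 3.1(1).* The local limit determines the number of components per vertex, and the number of edges is concentrated. Hence $\operatorname{rk}(G^\theta)/n\to r(\theta d)$, as for $G(n,\theta d/n)$. By monotonicity and the continuity of $r$, the convergence is uniform in $\theta$.

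Theorem 2.3 applies with every fixed accuracy. Substituting its two estimates into (1), with $s=n^\theta$, gives the formula. The integral is positive for $d>1$, so the additive guarantee becomes a multiplicative one. □

*Proof of Theorem 3.1(2).* Apply Theorem 2.7 with a small accuracy $\varepsilon'$. Let $\ell(x)$ be the least height whose edge probability is at most $\pi(x)$, or $L$ if there is none. Consecutive heights have probabilities in ratio 2, so $\hat p_{xy}$ determines $\max\{h(x,y),\ell(x),\ell(y)\}$.

It remains to show that the $\varepsilon'$-dense core $D$ of $G^\theta$ has at least $(\kappa(\theta d)-\varepsilon/2)n$ vertices when $\varepsilon'$ is small. By monotonicity and the continuity of $\kappa$, finitely many values of $\theta$ suffice. We may assume $\theta d>1$.

Let $C$ be the set of vertices that survive $q$ rounds of deleting all vertices of degree at most 1 from $G^\theta$. Below, degrees and distances refer to $G^\theta[C]$. In the limit tree, the root has at least two infinite branches with probability $\kappa(\theta d)$, and every infinite branch almost surely splits into two. Local convergence therefore gives the following, w.h.p.

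- $|C|\ge(\kappa(\theta d)-o(1))n$.
- At most $\delta_qn$ vertices of $C$ have degree at most 1, where $\delta_q\to0$ as $q\to\infty$.
- For some $j$ and all large $q$, all but $\varepsilon n/8$ vertices of $C$ are within distance $j$ of a vertex of degree at least 3.

Put $Y=C\setminus D$. Adding $Y$ to $D$ does not increase the objective that defines $D$, so
$$\tfrac12\sum_{x\in Y}\deg x+\tfrac12\,e(Y,C\cap D)\le(1+\varepsilon')|Y| .$$
Thus at most $2(\varepsilon'+\delta_q)n$ vertices of $Y$ have degree at least 3 or a neighbour in $C\cap D$. All but $\varepsilon n/8$ vertices of $Y$ are within distance $j$ of this set. By local convergence, the $j$-neighbourhood of any sufficiently small fraction of the vertices has at most $\varepsilon n/8$ vertices. Taking $q$ large and $\varepsilon'$ small gives $|Y|\le\varepsilon n/4$. □

*Proof of Theorem 3.1(3).* Put $h=\lfloor\theta L\rfloor$, and call an edge *short* if its height is at most $h$. Fix $M$. Call a vertex *loose* if it lies in a set $S$ of at most $M$ vertices that is connected by short edges and has at most one short edge leaving it. By local convergence, the limiting fraction of vertices that are not loose tends to $\kappa(\theta d)$ as $M\to\infty$. So it suffices to show that $U$ contains $o(n)$ loose vertices in expectation.

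Choose $v$ uniformly in $V$. If $v\in U$, choose $v'$ uniformly in its part. Call the outcome a *failure* if $h(v,v')>h$. Given $U$ and the event $v\in U$, the vertex $v'$ is uniform on $U$. So failure has probability $o(1)$.

Fix a large $M'$ and a small $\zeta\in(0,1-\theta)$. Draw a *random shift* $g\in\{0,1\}^L$ by choosing an integer $j$ uniformly in $(h,h+\zeta L]$, and then $g$ uniformly among the $2^{j-1}$ strings whose highest nonzero position is $j$. Let $\mathcal G$ be the event that $v\in U$, that $h(v,v')\le h$, and that $v$ is loose with a set $S$ such that:

- (i) the ball of radius $M$ around $v$ in $G$ has at most $M'$ vertices and does not contain $v'$;
- (ii) no edge of height in $(h,h+\zeta L]$ touches $S$;
- (iii) with probability at least $c=\frac12e^{-2dM}$ over $g$, all vertices of $S\oplus g$ are isolated.

These requirements exclude an arbitrarily small probability. For (i), take $M'$ large, and note that all but $o(n)$ vertices of $U$ lie in parts of size at least $2^{h/2}$. For (ii), take $\zeta$ small.

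For (iii), fix $S$ and condition on the pairs touching it, subject to (ii). Each set $S\oplus g$ consists of isolated vertices with probability at least $2c$. Shifts with different $j$ give disjoint sets, and the corresponding events have covariance $O(M^2/L)$. By Chebyshev's inequality, (iii) fails with probability $o(1)$. The expected number of eligible sets $S\ni v$ is bounded, so we may sum over them.

It remains to show that $\Pr(\mathcal G)=o(1)$. For each triple $(G,v,v')$ in $\mathcal G$, fix a set $S$ as above. For each shift $g$ as in (iii), exchange the positions of $S$ and $S\oplus g$. This produces an isomorphic triple $(\widetilde G,v\oplus g,v')$, which is a failure. Since vertex names are hidden, the pair is selected with the same conditional probability in both triples.

Every edge keeps its height, except that the short edge leaving $S$, if there is one, changes height from some $i\le h$ to $j$. In that case $\Pr(G)\le2\cdot2^{j-i}\Pr(\widetilde G)$. Otherwise $\Pr(G)=\Pr(\widetilde G)$.

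Now count the ways in which a given failure can arise. By (i), there are at most $2^{M'}$ choices for $S\oplus g$. The height $j$ is that of the selected pair. By (ii), the changed edge, if any, is determined by $S\oplus g$. At most $2^{i-1}$ shifts return it to height $i$, and each shift has probability $O(2^{-j}/(\zeta L))$. If there is no changed edge, we use only that the probabilities of the shifts sum to at most 1. Therefore
$$c\,\Pr(\mathcal G)\le2^{M'}\Big(1+\sum_{i\le h}2^{i-1}\cdot2^{j-i+1}\cdot O\Big(\frac{2^{-j}}{\zeta L}\Big)\Big)\Pr(\text{failure})=O\big(2^{M'}/\zeta\big)\Pr(\text{failure})=o(1).\qquad\square$$
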